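# The Set Covering Machine Has Nearly Optimal Noise Tolerance Among Efficient Feature Selection and Sample Compression Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diagnostic rule on gene expression data should use few genes, come with an error bound, and survive some mislabeled samples. A set covering machine with data-dependent rays meets the first two demands. On the third its guarantee is weak: if the best conjunction of $r$ rays has error $\eta$, greedy covering ensures only an error of order about $r\eta$. We show that this factor $r$ is unavoidable up to polylogarithmic terms. Assume the randomized Exponential Time Hypothesis, and suppose that a conjunction of $r$ rays with error $\mathrm{polylog}(r)/r$ is promised. Then no polynomial-time algorithm can find a conjunction, of any length, that is noticeably better than random guessing. The same holds for arbitrary classifiers on $r\,\mathrm{polylog}(r)$ genes, for sample compression schemes of this size with an arbitrary efficient reconstruction function, and for Gibbs classifiers of comparable PAC-Bayesian complexity. The best noise amplification of efficient learners of each of these kinds is therefore $r$, up to polylogarithmic factors.

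## 1 Background

An expression profile contains far more genes than a study contains patients. One therefore looks for classifiers with a short description, which can be interpreted and whose generalization error can be bounded from a small sample. Clinical labels are not always correct, however, and no short rule fits every case. The question is how much of this noise an efficient algorithm can tolerate while still returning a short rule.

Haussler [1] learns conjunctions of few variables from noise-free data by greedy covering. The set covering machine (SCM) of Marchand and Shawe-Taylor [2] extends this algorithm to general features and allows training errors. Marchand and Shah [3] give a PAC-Bayesian treatment of conjunctions of rays, that is, of thresholds on single genes. Kestler, Lindner and Müller [4] take the thresholds from the sample and prove a compression bound for the resulting SCM. They suggest other utility functions and combinations of hypotheses as extensions, the latter with a view to robustness. These analyses bound the error of the rule that was found. They do not compare it with the best rule that exists.

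Such comparisons go back to Kearns and Li [5] for greedy covering and to Littlestone [6] for Winnow. Against a conjunction of $r$ features, both lose a factor of about $r$. In terms of the dimension $n$, a factor of about $n^{1/3}$ can be achieved in polynomial time [7], and nearly optimal error in time $2^{\tilde O(n^{1/3})}$ [8]. Neither result helps when $r$ is much smaller than $n$.

On the negative side, it is NP-hard to beat random guessing by a constant with a conjunction [9], or even with a halfspace [10], when a conjunction with arbitrarily small constant error exists. The closely related red-blue set cover problem is NP-hard to approximate within $2^{\log^{1-o(1)}n}$ [11,12]. Polynomial factors follow from average-case conjectures on planted dense subgraphs, both for red-blue set cover [13] and, in terms of the solution size, for related subgraph problems [14]. Worst-case hardness for wider classes of outputs is known for other targets, for instance for learning sparse parities by juntas [15] and for learning programs by longer programs [16]. We know of no earlier lower bound of order $r^{1-o(1)}$ for sparse conjunctions under a worst-case assumption, even when the output must be a conjunction.

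In this paper we prove a lower bound of $r/\mathrm{polylog}(r)$. It holds for conjunctions, and also for short hypotheses of arbitrary form. The reduction groups the clauses of a formula at random, as in [17,18,19]. Its soundness is a statement about short lists of local assignments, related in spirit to [20], which we prove by matrix concentration. We also use the designs of Nisan and Wigderson [21] and a density-restoring argument from [22,23].

## 2 The Set Covering Machine on Noisy Data

We call the coordinates of $\mathbf x\in\mathbb R^n$ *genes*. A *ray* is a condition $x_j\ge t$ or $x_j\le t$. For a distribution $D$ on $\mathbb R^n\times\{0,1\}$, let $\mathrm{err}_D(h)$ be the probability that $h(\mathbf x)\neq y$. Let $\mathrm{opt}_r(D)$ be the infimum of this error over all conjunctions of at most $r$ rays. The symbol $\log$ denotes the binary logarithm.

### 2.1 Upper Bound

The SCM of [2,4] charges a ray a linear penalty for the positive examples it rejects. In Figure 1 this penalty is replaced by a cap. The analysis is a standard partial covering argument in the manner of [5], included for comparison.

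> **Algorithm** CappedSCM$(S,s)$, for a sample $S$ of $m$ examples
>
> 1. Let $H$ consist of all rays on any gene $j$ whose threshold is the $j$-th coordinate of a positive example. If $H$ is empty, return the constant $0$.
> 2. For each cap $i=0,\dots,m$, start from the empty conjunction and repeat $s$ times: among the rays of $H$ that reject at most $i$ positive examples, add one that rejects the most negative examples still accepted.
> 3. Among these conjunctions and the constant $0$, return one with the fewest errors on $S$.

**Fig. 1.** The SCM with a capped utility function

**Theorem 1.** *Let $0<\varepsilon,\delta<1/2$ and $s=\lceil r\ln(1/\varepsilon)\rceil$. If some conjunction of at most $r$ rays makes $k$ errors on $S$, then the output $h$ of CappedSCM makes at most $sk+\varepsilon m$ errors. If $S$ is drawn independently from $D$, then with probability $1-\delta$*

$$\mathrm{err}_D(h)=O\Big(s\cdot\mathrm{opt}_r(D)+\varepsilon+\frac{s\log(mn/\delta)}{m}\Big).$$

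*Proof.* Let the given conjunction err on $k_+$ positive and $k_-$ negative examples. If it accepts no positive example, the constant $0$ is at least as good. Otherwise move each threshold inwards until it meets an accepted positive example. This creates no new errors, and all the rays become admissible for the cap $k_+$.

If $u>k_-$ negative examples are still accepted at some step, one of these rays rejects at least $(u-k_-)/r$ of them. After $s$ steps, therefore, $u\le k_-+\varepsilon m$, and at most $sk_+$ positive examples have been rejected. This proves the first claim.

A conjunction built in step 2 is specified by one of at most $(2mn)^s$ sequences of example indices, genes and directions. For a fixed sequence, it is independent of the other examples. The second claim follows from the multiplicative Chernoff bound and a union bound, since $k=O(m\cdot\mathrm{opt}_r(D)+\log(1/\delta))$ with probability $1-\delta/2$. □

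For constant $\varepsilon$ the algorithm thus tolerates noise of order $1/r$. Its output uses $O(r)$ genes, and can be reconstructed from $O(r)$ examples and a message of $O(r\log n)$ bits.

### 2.2 Lower Bound

We give competing algorithms a slack $w=w(r)$, an integer that is computable in time polynomial in $r$. All data will lie in $\{0,1\}^n$. We consider four types of hypotheses.

- **(a) Conjunctions.** A conjunction of any number of rays.
- **(b) Feature selection.** A list of at most $wr$ genes, together with any classifier on these genes.
- **(c) Sample compression.** A classifier $\rho(T,z)$, where $T$ is a sequence of at most $wr$ labeled examples from the sample and $z$ is a message of at most $wr\log n$ bits. The reconstruction function $\rho$ is arbitrary but fixed in advance.
- **(d) Gibbs classifiers.** A distribution $Q$ on classifiers with $\mathrm{KL}(Q\|P)\le wr\log n$, where the prior $P$ depends only on $n$ and $r$. Its error is the expected error of $h\sim Q$.

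A *learner* of a given type is a randomized algorithm that receives $r$ and independent examples from $D$. It stops within time $n^w$, and either gives up or returns a hypothesis of that type. The predictions of this hypothesis must also be computable in time $n^w$.

The randomized Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{\delta v})$.

**Theorem 2.** *Assume the randomized ETH. There is an absolute constant $c$ such that the following holds whenever $\log r\le w(r)\le r^{1/c}$ for all large $r$. For none of the types (a)–(d) is there a learner which, for all large $r$, all $n\ge 2^r$ and all distributions $D$ on $\{0,1\}^n\times\{0,1\}$ with*

$$\mathrm{opt}_r(D)\le \frac{w^c}{r},$$

*returns with probability at least $2/3$ a hypothesis of error at most $\frac12-\frac1w$.*

We say that an algorithm has *noise amplification* $\alpha(r)$ if it achieves error at most $\alpha(r)\,\mathrm{opt}_r(D)+1/8$ with probability at least $2/3$, for every $D$.

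**Corollary 1.** *Assume the randomized ETH. For each of the types (a)–(d) with polylogarithmic slack $w\ge\log r$, noise amplification $O(r)$ is achievable in polynomial time, and noise amplification $r/(4w^c)$ is not. Moreover, for every $0<\delta<1$, noise amplification $r^{1-\delta}$ is not achievable even with slack $w=\lceil r^{\delta/(2c)}\rceil$ and time $n^w$.*

*Proof.* Apply Theorem 1 with a small constant $\varepsilon$. For large $r$ its output is of all four types. For (d), take the uniform prior on conjunctions of at most $s$ Boolean literals. Under the promise of Theorem 2, either of the smaller amplifications would give error at most $3/8$ for large $r$. □

## 3 Proof of the Lower Bound

We turn a formula into a distribution of expression profiles. A gene is usually $1$ and occasionally drops to $0$. In positive examples, genes that encode the same local assignment tend to drop together. A satisfying assignment yields $r$ genes whose drops overlap so strongly that their conjunction rejects few positive examples.

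If the formula is far from satisfiable, no small set of genes has enough overlap to distinguish the two classes (Sections 3.2 and 3.3). Finally we hide these genes among many noise genes. A short description is then worth no more than a short list of genes (Section 3.4).

We use two published facts.

**Fact 1** (sparsification [24], the quasi-linear PCP theorem [25] and degree reduction [26]). *There are positive integers $A,c_0$ and a constant $\varepsilon_0>0$ with the following property. Consider 3-CNF formulas with $M$ clauses, each sharing a variable with at most $A$ others. Under the randomized ETH, no bounded-error algorithm distinguishes in time $2^{M/\log^{c_0}M}$ between satisfiable formulas and* far *formulas, in which every assignment violates at least $\varepsilon_0M$ clauses.*

**Fact 2** ([27, Theorem 4.1.1] and symmetrization). *If $X_1,\dots,X_\Delta$ are independent, identically distributed $d_1\times d_2$ matrices of operator norm at most $1$, then*

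$$\mathbb E\Big\|\frac1\Delta\sum_lX_l-\mathbb EX_1\Big\|\le2\sqrt{\frac{2\ln(d_1+d_2)}{\Delta}}.$$

### 3.1 Artificial Data

Fix a formula as in Fact 1, with $M$ sufficiently large. Put $r=\lfloor M^{1/6}\rfloor$, $w=w(r)$, $c=2c_0+474$ and

$$g=w^3r,\qquad\theta=w^{-6},\qquad\Lambda=\frac{32w}{\theta^2},\qquad\tau=\frac{\theta^2}{8\Lambda^2}=2^{-13}w^{-38},\qquad\Delta=w^{231}.$$

Let $q$ be a prime between $\Delta w^{c_0+2}$ and $2\Delta w^{c_0+2}$, and let $K=q^2$. Then $Kw^7\le w^c\le r$. In particular $\Delta\le r$, $gq\le r^2$ and $\Lambda^2g\le r^2$. We have not tried to optimize the exponents.

**Cells and blocks.** The $K$ points of $\mathbb F_q^2$ are called *cells*. Choose $r$ distinct polynomials of degree less than $w$ over $\mathbb F_q$, and call their graphs *blocks*. Each block has $q$ cells, and two distinct blocks share at most $w-1$ cells.

Every clause $C$ draws $2\Delta$ cells $u_C^1,\dots,u_C^\Delta,v_C^1,\dots,v_C^\Delta$ independently and uniformly. A cell *owns* the clauses that drew it, and a block owns the clauses of its cells. By the Chernoff bound, with probability $1-o(1)$ every block owns at most $4\Delta M/q$ clauses. Otherwise the reduction aborts.

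**States and genes.** A *state* of a cell is an assignment to the variables of its clauses that satisfies these clauses. States of different cells are regarded as different objects. Two states are *compatible* if they agree on their common variables.

A *structured gene* is a pair $f=(B,\sigma)$, where $B$ is a block and $\sigma$ is an assignment to the variables of the clauses owned by $B$ that satisfies these clauses. The gene induces a state $a$ in each cell of $B$. The $q$ resulting pairs $(B,a)$ are its *incidences*. Genes on the same block may share incidences.

The number of structured genes is $N\le r2^{12\Delta M/q}$. We set $n=2^{20\lceil13\Delta M/q\rceil}$. Since $M/q\ge r^5$,

$$n\ge2^r,\qquad N\le n^{0.05},\qquad r^{wr}\le n^{0.05}.\tag{1}$$

**Examples.** Let $\gamma=w^7/r$ and $\beta=\theta/q$, so that $\beta\gamma=w/(rq)$. The label of an example is a fair coin. Every incidence $(B,a)$ has a *switch*, which is on with probability $\gamma$.

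- In a negative example, all switches are independent.
- In a positive example, all incidences with the same state $a$ share one switch. The switches of different states are independent.

An incidence whose switch is on *fires* with probability $\beta$, independently of everything else. The other incidences do not fire. A structured gene has value $0$ if one of its incidences fires, and value $1$ otherwise. In both classes it has value $0$ with probability

$$p=1-(1-\beta\gamma)^q\in[1/r,\;w/r].$$

Finally, choose once and for all a uniformly random injection $\varphi$ of the structured genes into $\{1,\dots,n\}$, and place gene $f$ at coordinate $\varphi(f)$. The other coordinates are *noise genes*. Each is $0$ with probability $p$, independently of everything else. We call the resulting distribution $D_\varphi$. It can be sampled in time polynomial in $n$.

If the formula is satisfiable, restrict one satisfying assignment to each block. This gives $r$ genes with $rq$ distinct incidences but at most $K$ states. Consider the rule that all these genes equal $1$. It accepts a negative example with probability $(1-\beta\gamma)^{rq}\le e^{-w}\le1/r$. It rejects a positive example with probability at most $K\gamma$. Hence

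$$\mathrm{opt}_r(D_\varphi)\le w^c/r.\tag{2}$$

### 3.2 Short Lists of Compatible States

A *weighting* consists of a set $\mathcal L$ of at most $r^2$ elements, a partition of $\mathcal L$ into possibly empty lists $\mathcal L_u$ indexed by the cells, weights $\pi(a)>0$, and symmetric weights $\omega(a,b)\ge0$. We require that all weights be integer multiples of $1/(\Lambda^2g)$ and that, for every cell $u$ and every $b\in\mathcal L$,

$$\sum_{a\in\mathcal L_u}\pi(a)\le1,\qquad\sum_{a\in\mathcal L_u}\omega(a,b)\le\pi(b),\qquad\sum_{a,a'\in\mathcal L}\omega(a,a')\ge\tau K^2.\tag{3}$$

This notion does not refer to the formula. A weighting is *realized* if the elements of each $\mathcal L_u$ can be identified with states of $u$ in such a way that $\omega(a,b)>0$ only for compatible pairs.

**Lemma 1.** *If the formula is far, then with probability $1-o(1)$ over the cells drawn by the clauses, no weighting is realized.*

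*Proof.* We first show that the drawn cells sample every weighting accurately. We then decode an assignment from a realized weighting.

*Sampling.* Fix a weighting. For cells $u,v$ let $G_{uv}$ be the $\mathcal L_u\times\mathcal L_v$ matrix with entries $\omega(a,b)/\sqrt{\pi(a)\pi(b)}$. By (3) and the Cauchy–Schwarz inequality, $\|G_{uv}\|\le1$. Put

$$H_{uu'}=\frac1K\sum_vG_{uv}G_{vu'},\qquad H^C_{uu'}=\frac1\Delta\sum_{l=1}^\Delta G_{uv_C^l}G_{v_C^lu'}.$$

Call two distinct clauses *adjacent* if they share a variable. For each ordered adjacent pair let

$$Z_{CC'}=\frac1{\Delta^2}\sum_{i,j}\Big\|H_{u_C^iu_{C'}^j}-H^C_{u_C^iu_{C'}^j}\Big\|\in[0,2].$$

The cells $v_C^l$ are independent of $u_C^i$ and $u_{C'}^j$, and $\ln(2r^2)\le2w$. Fact 2 therefore gives $\mathbb EZ_{CC'}\le\kappa$, where $\kappa=4\sqrt{w/\Delta}=4w^{-115}$.

For $b\in\mathcal L$ define the following numbers in $[0,1]$:

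$$\lambda_b(u)=\sum_{a\in\mathcal L_u}\frac{\omega(a,b)}{\pi(b)},\qquad\bar\lambda_b=\frac1K\sum_u\lambda_b(u),\qquad\lambda_{b,C}=\frac1\Delta\sum_i\lambda_b(u_C^i).$$

Let $Y_C=\sum_b\frac{\pi(b)}K|\lambda_{b,C}-\bar\lambda_b|$. The weights $\pi(b)/K$ sum to at most $1$, so $Y_C\in[0,1]$ and $\mathbb EY_C\le\Delta^{-1/2}\le\kappa$.

The sum $\Psi=\sum Z_{CC'}+\sum Y_C$ has expectation at most $(A+1)\kappa M$. Changing the draws of one clause changes it by at most $4A+1$. By the bounded differences inequality,

$$\Psi\le(A+2)\kappa M\tag{4}$$

except with probability $\exp(-\Omega(\kappa^2M))\le\exp(-\Omega(r^5))$. Up to renaming their elements, there are only $\exp(O(r^4\log r))$ weightings. So with probability $1-o(1)$, inequality (4) holds for all of them.

*Decoding.* Suppose that a weighting satisfying (4) is realized. For $b\in\mathcal L$ and a clause $C$ define the measure

$$\nu_{b,C}(a)=\frac1\Delta\sum_i\mathbf 1[a\in\mathcal L_{u_C^i}]\,\frac{\omega(a,b)}{\pi(b)}.$$

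It has total mass $\lambda_{b,C}$ and is supported on states that assign the variables of $C$ and satisfy $C$. For adjacent $C,C'$, let $\chi_b(C,C')$ be the mass, under $\nu_{b,C}\times\nu_{b,C'}$, of the pairs that disagree on a variable common to $C$ and $C'$. We claim that

$$\sum_b\frac{\pi(b)}K\chi_b(C,C')\le3Z_{CC'}.\tag{5}$$

Fix a common variable $x$ and cells $u=u_C^i$, $u'=u_{C'}^j$. For $a\in\mathcal L_u$ and $a'\in\mathcal L_{u'}$,

$$\sum_b\frac{\pi(b)}K\cdot\frac{\omega(a,b)}{\pi(b)}\cdot\frac{\omega(a',b)}{\pi(b)}=\sqrt{\pi(a)\pi(a')}\;H_{uu'}(a,a').$$

For $t\in\{0,1\}$ let $\mathbf y_t$ be the vector on $\mathcal L_u$ with entries $\sqrt{\pi(a)}\,\mathbf 1[a(x)=t]$. Define $\mathbf y'_t$ on $\mathcal L_{u'}$ in the same way. The sum of the last display over all pairs that disagree on $x$ is

$$\mathbf y_0^\top H_{uu'}\mathbf y_1'+\mathbf y_1^\top H_{uu'}\mathbf y_0'.\tag{6}$$

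This expression vanishes if $H_{uu'}$ is replaced by $H^C_{uu'}$. Indeed, every cell $v_C^l$ owns $C$, so each of its states assigns a value to $x$. Such a state cannot be compatible with two states that disagree on $x$.

Since $\|\mathbf y_0\|\|\mathbf y_1'\|+\|\mathbf y_1\|\|\mathbf y_0'\|\le1$, it follows that (6) is at most $\|H_{uu'}-H^C_{uu'}\|$. Averaging over $i,j$ and summing over at most three variables proves (5).

Now put $\Gamma_b=\sum_{C,C'}\chi_b(C,C')+\sum_C|\lambda_{b,C}-\bar\lambda_b|$, where the first sum is over ordered adjacent pairs. By (5) and (3),

$$\sum_b\frac{\pi(b)}K\Gamma_b\le3\Psi,\qquad\sum_b\frac{\pi(b)}K\bar\lambda_b\ge\tau.$$

The elements with $\bar\lambda_b\ge\tau/2$ thus have total weight at least $\tau/2$, and one of them satisfies $\Gamma_b\le6\Psi/\tau$. Fix this $b$.

Discard every clause with $\lambda_{b,C}<\tau/4$. Each of them contributes at least $\tau/4$ to the second sum in $\Gamma_b$. For every other clause $C$, independently draw a state from $\nu_{b,C}/\lambda_{b,C}$ and restrict it to the variables of $C$. Then discard every clause whose assignment conflicts with that of an adjacent clause. A pair $C,C'$ conflicts with probability at most $16\chi_b(C,C')/\tau^2$. The expected total number of discarded clauses is therefore at most

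$$\frac{16\Gamma_b}{\tau^2}\le\frac{96(A+2)\kappa M}{\tau^3}=O(M/w)<\varepsilon_0M.$$

The remaining clauses are simultaneously satisfiable, so the formula is not far. □

### 3.3 Feature Selection

Throughout Sections 3.3 and 3.4 we fix the cells drawn by the clauses and assume that no weighting is realized.

Let $F$ be a set of structured genes and $I(F)$ the set of their incidences. The *multiplicity* $\mu(a)$ of a state $a$ is the number of blocks $B$ with $(B,a)\in I(F)$. We call $a$ and its incidences in $I(F)$ *heavy* if $\mu(a)\ge2q$.

**Lemma 2.** *If $|F|\le g$, then $I(F)$ contains at most $\theta gq$ heavy incidences.*

*Proof.* We begin with a property of the blocks. Take a sequence of at most $t$ blocks in which no block occurs more than $t/q$ times. Let $\ell(u)$ be the number of its entries that contain the cell $u$. Counting pairwise intersections gives

$$\sum_u\ell(u)^2\le t\cdot\frac tq\cdot q+t^2(w-1)=wt^2.$$

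Call $u$ *overloaded* if $\ell(u)>\Lambda t/q$. Then

$$\sum_{u\text{ overloaded}}\ell(u)\le wtq/\Lambda.\tag{7}$$

Suppose that there are more than $\theta gq$ heavy incidences. We will construct a realized weighting.

Fewer than $q$ blocks carry more than $g/q$ genes of $F$. Remove these blocks with their genes and incidences. A state $a$ that was heavy retains $d(a)\ge\mu(a)/2\ge q$ incidences, so at least $\theta gq/2$ heavy incidences remain. Assign each of them to one remaining gene that has it. Let $I_f$ be the set of states of the incidences assigned to $f$. By the Cauchy–Schwarz inequality, the number of triples $(f,a,b)$ with $a,b\in I_f$ is

$$\sum_f|I_f|^2\ge\theta^2gq^2/4.$$

We delete two kinds of triples.

First apply (7), with $t=g$, to the blocks of the remaining genes, listed once per gene. Call the overloaded cells *globally overloaded*. Delete all triples in which $a$ or $b$ lies in such a cell. There are at most $2wgq^2/\Lambda$ of these.

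Next, for each heavy state $a$, apply (7) with $t=d(a)$ to its $d(a)$ distinct remaining blocks. Call the overloaded cells *overloaded for $a$*. Delete all triples in which the cell of one state is overloaded for the other state. Given $a$, a triple $(f,a,b)$ is determined by the block of $f$ and the cell of $b$. Since $\sum_ad(a)\le gq$, this again removes at most $2wgq^2/\Lambda$ triples.

By the choice of $\Lambda$, at least $\theta^2gq^2/8$ triples survive. Let $e(a,b)$ count the surviving triples with states $a,b$. This count is symmetric. Let $\mathcal L$ consist of the heavy states outside the globally overloaded cells, so that $|\mathcal L|\le gq\le r^2$. For every cell $u$ and every $b\in\mathcal L$,

$$\sum_{a\in\mathcal L_u}d(a)\le\frac{\Lambda g}q,\qquad\sum_{a\in\mathcal L_u}e(a,b)\le\frac{\Lambda d(b)}q.$$

Consequently the weights

$$\pi(a)=\frac{q\,d(a)}{\Lambda g},\qquad\omega(a,b)=\frac{q^2e(a,b)}{\Lambda^2g}$$

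satisfy (3), and they are integer multiples of $1/(\Lambda^2g)$. States induced by the same gene are compatible. This weighting is therefore realized, a contradiction. □

**Lemma 3.** *For every set $F$ of at most $g$ structured genes, their joint distributions in positive and in negative examples have total variation distance at most $5/w^2$. Hence every classifier that depends only on $F$ and on independent noise has error at least $\frac12-\frac{5}{2w^2}$.*

*Proof.* The values of the genes are determined by the firing indicators of $I(F)$. In each class, indicators belonging to different states are independent. It suffices to add up the distances for the individual states.

Consider a state of multiplicity $\mu$, and let $W$ be the number of its incidences in $I(F)$ that fire. In both classes the indicators are exchangeable, so only the law of $W$ matters. In both classes $\mathbb EW=\mu\beta\gamma$. Both laws thus put mass at least $1-\mu\beta\gamma$ on $0$, and their distance is at most $\mu\beta\gamma$.

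Moreover, in both classes $\mathbb E[W(W-1)]\le\mu^2\beta^2\gamma$. Since $\Pr[W=1]=\mathbb EW-\mathbb E[W\mathbf 1_{W\ge2}]$, the two probabilities of $W=1$ differ by at most $\mu^2\beta^2\gamma$. Each law gives mass at most $\mu^2\beta^2\gamma/2$ to $W\ge2$. The distance is therefore also at most $2\mu^2\beta^2\gamma$.

Use the first bound for heavy states and the second for all others. By Lemma 2 and $\sum_a\mu(a)\le gq$, the total is at most

$$\theta gq\cdot\beta\gamma+4q\beta\cdot gq\cdot\beta\gamma=5\theta w^4=5/w^2.$$

The error bound follows because the two classes are equally likely. □

### 3.4 Sample Compression

A compressed hypothesis may read all $n$ genes, and each of its stored examples contains $n$ bits. The next lemma reduces such hypotheses to Lemma 3. Call a classifier $h$ *useful for $\varphi$* if $\mathrm{err}_{D_\varphi}(h)\le\frac12-\frac1{4w}$.

**Lemma 4.** *Let $0\le d\le wr$. Let $T\mapsto h_T$ be any map, chosen independently of $\varphi$, from sequences of $d$ labeled examples to classifiers. If $\varphi$ is uniform and $T\sim D_\varphi^d$, then $h_T$ is useful for $\varphi$ with probability at most $2n^{-g/10}$.*

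*Proof.* Each coordinate has a *pattern* in $\{0,1\}^d$, formed by its values in the examples of $T$. A noise gene has any given pattern with probability at least $r^{-d}\ge n^{-0.05}$, by (1). By the Chernoff bound, every pattern occurs in at least $n^{0.9}$ coordinates, except with probability $2^d\exp(-n^{0.9})\le n^{-g/10}$.

Condition on such a $T$, and also on the pattern of each structured gene. The classifier $h=h_T$ is now fixed. All injections that send each structured gene to a coordinate with its pattern have the same likelihood, because they leave the same multiset of patterns to the noise genes. So $\varphi$ is uniform among these injections. For every partial injection $\psi$, defined on $|\psi|$ genes, we obtain

$$\Pr[\varphi\supseteq\psi]\le(n^{0.9}-N)^{-|\psi|}\le n^{-0.8|\psi|}.\tag{8}$$

Let $\mathcal E$ be the event that $h$ is useful for $\varphi$. It remains to show that $\Pr[\mathcal E]\le n^{-g/10}$. Suppose not, and choose $\psi$ to maximize

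$$n^{0.7|\psi|}\Pr[\varphi\supseteq\psi\mid\mathcal E].$$

The empty map shows that the maximum is at least $1$. By (8) it is at most $n^{(g-|\psi|)/10}$, so $|\psi|\le g$. Let $\Phi$ be the law of $\varphi$ conditioned further on $\mathcal E$ and on $\varphi\supseteq\psi$. By maximality, any prescribed positions for $j$ further genes have probability at most $n^{-0.7j}$ under $\Phi$.

Draw $\varphi\sim\Phi$ and a fresh example from $D_\varphi$. Condition on the label of this example and on its structured gene values, which are independent of $\varphi$. We compare the law of the coordinates outside $\mathrm{im}\,\psi$ with the product law $\Pi$ of pure noise genes.

For fixed $\varphi$, let $L_\varphi$ be the density of these coordinates with respect to $\Pi$. For two injections put $O=(\mathrm{im}\,\varphi\cap\mathrm{im}\,\varphi')\setminus\mathrm{im}\,\psi$. The expectation $\mathbb E_\Pi[L_\varphi L_{\varphi'}]$ factors over the coordinates. A coordinate outside $O$ contributes $1$, and a coordinate in $O$ contributes at most $1/\min(p,1-p)\le r$. Any $j$ given coordinates outside $\mathrm{im}\,\psi$ all lie in $\mathrm{im}\,\varphi'$ with probability at most $(Nn^{-0.7})^j$. For independent $\varphi,\varphi'\sim\Phi$ we get, using (1),

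$$\mathbb E_\Pi\big[(\mathbb E_\varphi L_\varphi)^2\big]\le\mathbb E\,r^{|O|}\le\sum_j\binom Nj(rNn^{-0.7})^j\le\exp(n^{-0.55}).$$

The $\chi^2$-divergence from $\Pi$ is thus at most $2n^{-0.55}$, and the total variation distance is at most $n^{-1/4}$.

Hence the mixture $\mathbb E_{\varphi\sim\Phi}D_\varphi$ is within $n^{-1/4}$ of a distribution in which the at most $g$ coordinates of $\mathrm{im}\,\psi$ carry fixed structured genes and all others are independent noise. By Lemma 3,

$$\mathbb E_{\varphi\sim\Phi}\,\mathrm{err}_{D_\varphi}(h)\ge\frac12-\frac5{2w^2}-n^{-1/4}>\frac12-\frac1{4w}.$$

But $h$ is useful for every $\varphi$ in the support of $\Phi$, a contradiction. □

### 3.5 Proof of Theorem 2

For types (b), (c) and (d) we run the learner on $D_\varphi$.

For type (a) we change the negative examples. Independently for each block, all its genes are $0$ with probability $p$, and otherwise all are $1$. Positive examples and noise genes are unchanged. A set of genes on distinct blocks has the same joint distribution with the label as before. So (2) still holds for satisfiable formulas, and Lemma 3 still holds for such sets.

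Suppose that the formula is far. We show that, with probability $1-o(1)$, the learner does not return a hypothesis of error less than $\frac12-\frac1{2w}$. By Lemma 1 we may assume that no weighting is realized.

*(a)* On Boolean data a ray is constant, or it is one of the conditions $x_j=0$ and $x_j=1$. A conjunction that contains the constant $0$ or a condition $x_j=0$ accepts a positive example with probability at most $p$. Its error is at least $(1-p)/2\ge\frac12-\frac1{2w}$.

In any other conjunction, keep only one structured gene from each block that occurs. This changes no prediction on negative examples and can only help on positive ones. At most $r$ structured genes remain, on distinct blocks, so Lemma 3 applies.

*(b)* Since $wr\le g$, this is Lemma 3.

*(c)* The learner sees at most $n^w$ examples, which we may draw in advance. There are at most $n^{3w^2r}=n^{3g/w}$ ways to choose a message and a sequence of at most $wr$ example indices. Apply Lemma 4 to each choice. Except with probability $2n^{3g/w-g/10}=o(1)$, none of them reconstructs a useful classifier.

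*(d)* Apply Lemma 4 with $d=0$, followed by Markov's inequality. With probability $1-o(1)$, the set $\mathcal U$ of classifiers useful for $\varphi$ has $P(\mathcal U)\le n^{-g/20}$. The data processing inequality gives

$$Q(\mathcal U)\log\frac1{P(\mathcal U)}\le\mathrm{KL}(Q\|P)+1.$$

Every admissible $Q$ therefore has $Q(\mathcal U)\le40/w^2$. Its error is at least $(1-40/w^2)(\frac12-\frac1{4w})\ge\frac12-\frac1{2w}$.

Now assume that a learner as in Theorem 2 exists. On a satisfiable formula, by (1) and (2), it returns a hypothesis of error at most $\frac12-\frac1w$ with probability at least $2/3-o(1)$. We estimate the error of the returned hypothesis to within $1/(8w)$ from $O(w^3)$ fresh examples, and accept if the estimate is at most $\frac12-\frac3{4w}$. If no hypothesis is returned, we reject.

Satisfiable formulas are accepted with probability at least $2/3-o(1)$, and far formulas with probability $o(1)$. Since $w\ge\log r\ge(\log M)/7$, the running time is

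$$n^{O(w)}=2^{O(w\Delta M/q)}=2^{O(M/w^{c_0+1})}=2^{o(M/\log^{c_0}M)}.$$

This contradicts Fact 1. □

## 4 Discussion and Conclusion

With unlimited time, minimizing the training error gives a conjunction of $r$ rays whose error is within any constant of $\mathrm{opt}_r(D)$, from $O(r\log n)$ examples. This follows from the bound on the VC dimension in [4]. Under the randomized ETH, the situation for efficient learners of the four types is very different. Greedy covering succeeds when the noise is a small multiple of $1/r$. When the noise is larger by a polylogarithmic factor, none of them can guarantee a noticeable advantage over random guessing.

This determines how much the extensions proposed in [4] can gain in the worst case. An SCM with any efficiently computable utility function or tie-breaking rule is of type (a). A vote over polylogarithmically many conjunctions of length $r\,\mathrm{polylog}(r)$ is of type (b), and so is a decision tree with $r\,\mathrm{polylog}(r)$ nodes. An SCM with that many data-dependent balls or half-spaces reads all the genes, but is of type (c). None of these improves the noise amplification of Figure 1 by more than a polylogarithmic factor.

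The result is asymptotic and the constant $c$ is large. It concerns worst-case distributions in which $r$ is polylogarithmic in $n$, and it does not predict the performance on a particular data set. It also does not cover hypotheses with much longer descriptions, such as dense linear classifiers or large ensembles. Whether these can achieve noise amplification $r^{1-\delta}$ in polynomial time remains open.
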